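# ON SEPARATELY CONVEX FUNCTIONS OF INDEPENDENT BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function of bounded independent real variables which is convex in each variable has bounded variance. We ask what remains of this fact when the variables come in $n$ independent blocks of size $d$ with a common law. If this law has finite support, we determine the order of the largest variance and the rate of the largest deviation probabilities. The variance is of order $n^\beta$, where $\beta$ is one of the numbers $0,\frac13,\frac37,\frac7{15},\dots,\frac12$ and is computed from the support by a finite procedure. For pairs, exactly $0,\frac13,\frac12$ occur. For triples, they all occur. For a general compactly supported law, each rate of concentration is equivalent to an interpolated Poincaré inequality for one block.

## 1. Introduction. Deviation inequalities for independent blocks

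Convex Lipschitz functions of bounded independent variables have Gaussian tails with dimension-free constants (Talagrand (1995)). Ledoux (1996) showed that convexity along the coordinate axes already suffices for the main estimates. If $P$ is a product probability on $[0,1]^n$, and $f$ is $1$-Lipschitz on $\mathbb R^n$ and *separately convex*, that is, convex in each real coordinate, then

$$\operatorname{Var}_P(f)\le 1,\qquad P\Big(f\ge \int f\,dP+r\Big)\le e^{-r^2/2},\quad r\ge0. \tag{1.1}$$

These bounds come from a Poincaré inequality, also due to Bobkov (1996), and a logarithmic Sobolev inequality. Ledoux suggested that his method might extend to dependent variables.

Consider the simplest form of dependence. Let $\mu$ be a probability measure on $\mathbb R^d$ whose support $K$ is compact and not a single point, and let $P=\mu^{\otimes n}$. For convex functions only the constants in (1.1) change (Maurey (1991)). The same is true of functions convex in each block (Ledoux (1996), Proposition 2.1). Our question concerns the class $\mathcal F_n$ of $1$-Lipschitz functions on $\mathbb R^{dn}$ which, as in (1.1), are only convex in each real coordinate. How large is

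$$v_n(\mu)=\sup_{f\in\mathcal F_n}\operatorname{Var}_P(f)\ ?$$

Take for instance $\mu$ uniform on the three points $(0,0)$, $(2,0)$, $(\tau,2)$ of the plane. We will see that

$$v_n\asymp 1\ \text{ if }\tau=0,\qquad v_n\asymp n^{1/3}\ \text{ if }\tau=1,\qquad v_n\asymp n^{1/2}\ \text{ if }\tau=3. \tag{1.2}$$

The last order is the one found on the discrete cube without any convexity (cf. Ledoux and Talagrand (1991), p. 25). Our main result attaches to every finite set $K$ a *depth* $j\in\{0,1,\dots,\infty\}$ such that

$$v_n(\mu)\asymp n^{\beta},\qquad \beta=\frac{2^j-1}{2^{j+1}-1}.$$

It also gives matching upper and lower bounds on the deviation probabilities. The depth is finite exactly when the separately convex hull of $K$, taken on a grid, is connected. It is zero exactly when Ledoux's two functional inequalities hold with constants independent of $n$.

We have not found this question in the literature. The extensions of Talagrand's theorem to Markov chains by Marton (1996) and Samson (2000) give concentration for jointly convex functions. The proof of (1.1) carries over to measures satisfying an approximate tensorisation of entropy, as studied by Caputo, Menz and Tetali (2015). For finite $K$, however, that property requires $K$ to be connected under changes of one coordinate, which covers only part of the case $j=0$. Theorem 1.1 below is modelled on the equivalence between dimension-free concentration and Poincaré inequalities, for all functions or for convex ones (Gozlan, Roberto and Samson (2015), Adamczak and Strzelecki (2019)). The geometry of separate convexity was developed by Aumann and Hart (1986), Tartar (1993) and Matoušek and Plecháč (1998). The iteration defining the depth is akin to facial reduction (Borwein and Wolkowicz (1981)), which produces exponents $2^{-j}$ in the error bounds of Sturm (2000) for linear matrix inequalities.

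The rest of this section reduces the problem to a single block. Section 2 contains the main theorem, and Section 3 constructs the functions which show that it is sharp. In Section 4 we find the values taken by the depth.

Throughout, $c,C$ are positive constants which may change from line to line. They may depend on $\mu$ and other fixed data, but never on $n$. Separately convex functions are locally Lipschitz, and their class is stable under translations, averages and pointwise finite suprema. The *envelope* of a nonnegative function is its largest separately convex minorant.

**THEOREM 1.1.** *Let $0\le\theta\le1$. The following are equivalent.*

(i) *There is $C$ such that every separately convex $u$ on $\mathbb R^d$ with $1$-Lipschitz gradient and $\int|\nabla u|^2d\mu\le1$ satisfies*

$$\operatorname{Var}_\mu(u)\le C\Big(\int|\nabla u|^2d\mu\Big)^{\theta}. \tag{1.3}$$

(ii) *There is $c>0$ such that, for every $n$, every $f\in\mathcal F_n$ and every $r\ge0$,*

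$$P\Big(\Big|f-\int f\,dP\Big|\ge r\Big)\le2\exp\Big(-c\,\frac{r^{4-2\theta}}{n^{1-\theta}}\Big). \tag{1.4}$$

With the convention $0^0=1$, condition (i) always holds for $\theta=0$.

*Proof that (i) implies (ii).* We use a form of the property $(\tau)$ of Maurey (1991). Put $\delta(s)=C_0s^{-1-1/(1-\theta)}$ if $\theta<1$, and $\delta(s)=0$ if $\theta=1$. We claim the following, for suitable $C_0,s_0$ and all $s\ge s_0$. If $f$ is separately convex on $\mathbb R^{dn}$, $h$ is bounded and measurable on $K^n$, and $f(x)\le h(a)+|x-a|^2/s$ for all $x\in\mathbb R^{dn}$ and $a\in K^n$, then

$$\int e^f dP\int e^{-h}dP\le e^{n\delta(s)}. \tag{1.5}$$

Let first $n=1$. Let $D$ be the diameter of $K$ and normalise $\inf h=0$. Then $sf(x)\le 2D^2+2|x-a|^2$ for every $a\in K$. Hence, with $h_0=\min(sh,2D^2)$,

$$\max(sf(x),0)\le W(x):=\inf_{a\in K}\big(h_0(a)+2|x-a|^2\big).$$

The envelope $v$ of $W$ satisfies $v\ge sf$, and $0\le v\le h_0$ on $K$.

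This envelope is regular (compare Ball, Kirchheim and Kristensen (2000)). Since $W-2|\cdot|^2$ is concave, the separately convex function $\frac12[v(\cdot+y)+v(\cdot-y)]-2|y|^2$ lies below $W$, hence below $v$. Thus $v-2|\cdot|^2$ is concave. The Hessian of any mollification of $v$ therefore has eigenvalues at most $4$ and nonnegative trace. It follows that $\nabla v$ exists and is $4d$-Lipschitz.

For $a\in K$, convexity along the $k$-th axis gives $v(a)+y\,\partial_kv(a)\le h_0(a)+2y^2$ for all real $y$. So $|\nabla v|^2\le8d(h_0-v)$ on $K$. Set $\Delta=\int(h_0-v)d\mu\le2D^2$. Applying (i) to $v/C$ yields $\operatorname{Var}_\mu(v)\le C\Delta^\theta$.

Now let $X=v(a')-h_0(a)$, with $a,a'$ independent of law $\mu$. Then $|X|\le2D^2$, $\mathbb EX=-\Delta$, and

$$\mathbb EX^2\le4\operatorname{Var}_\mu(v)+4D^2\Delta\le C\Delta^\theta.$$

For $s\ge 2D^2$ we obtain

$$\int e^fd\mu\int e^{-h}d\mu\le\mathbb Ee^{X/s}\le1-\frac\Delta s+\frac{C\Delta^\theta}{s^2}.$$

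Maximising over $\Delta$ proves (1.5) for $n=1$.

Maurey's induction only requires convexity along the axes. Indeed, set

$$\tilde f(x')=\log\int e^{f(x',y)}d\mu(y),\qquad \tilde h(a')=\delta(s)-\log\int e^{-h(a',y)}d\mu(y).$$

The function $\tilde f$ is separately convex by Hölder's inequality. The case $n=1$ gives $\tilde f(x')\le\tilde h(a')+|x'-a'|^2/s$. So (1.5) passes from $n-1$ to $n$.

If $f\in\mathcal F_n$ and $\lambda\ge0$, then (1.5) applies to $\lambda f$ and $h=\lambda f+s\lambda^2/4$. By Jensen's inequality,

$$\int e^{\pm\lambda(f-\int fdP)}dP\le e^{s\lambda^2/4+n\delta(s)}.$$

With $\lambda=2r/s$, each tail is at most $\exp(-r^2/s+n\delta(s))$. We may assume that $0<r\le D\sqrt n$. Choose $s=M(n/r^2)^{1-\theta}$ with $M$ a large constant. Then $s\ge s_0$ and $n\delta(s)\le r^2/2s$, which gives (1.4). □

For the converse, and for all our lower bounds, we need to produce elements of $\mathcal F_n$ from a function of one block. Fix a compact box $B$, with sides parallel to the axes, containing $K$ in its interior.

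**PROPOSITION 1.2.** *Let $A\ge1$. Let $U$ be separately convex and $L$-Lipschitz on $B$, with $0<L\le A$, and put $\sigma^2=\operatorname{Var}_\mu(U)$. Suppose that, for a continuous $b\ge0$ on $K$,*

$$U(x)\le U(a)+b(a)+A|x-a|^2,\qquad a\in K,\ x\in B. \tag{1.6}$$

*If $R>0$ satisfies*

$$C\Big(n\int b\,d\mu+L\sqrt n\Big)\le R^2\le \frac{cn\sigma^2}{L}, \tag{1.7}$$

*then there is $f\in\mathcal F_n$ with*

$$P(f=0)\ge\frac12,\qquad P(f\ge cR)\ge\frac14\exp\Big(-\frac{4R^4}{n\sigma^2}\Big). \tag{1.8}$$

*Here $c,C$ depend only on $K,B,A$.*

*Proof.* Assume $\int U d\mu=0$, so that $|U|\le L\operatorname{diam}B$ and $\sigma\le CL$. Fix a convex Lipschitz function $N$ with $N<-\operatorname{diam}B$ on $K$ and $N>\operatorname{diam}B$ on $\partial B$. Replace $U$ by $\max(U,LN)$ in $B$ and by $LN$ outside. The new function is separately convex on $\mathbb R^d$, is $L'$-Lipschitz with $L'=CL$, and is unchanged on a fixed neighbourhood of $K$. It therefore satisfies (1.6) for all $x\in\mathbb R^d$, with a larger constant $A'$.

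Let $Z(x)=\sum_{i=1}^nU(x_i)$ and $T=2(\sigma\sqrt n+n\int b\,d\mu)$, and put

$$E=\Big\{a\in K^n;\ Z(a)+\sum_{i=1}^n b(a_i)\le T\Big\}.$$

Markov's inequality gives $P(E)\ge\frac12$. By (1.7), $T\le R^2/8$, and so

$$Z(x)\le R^2/8+A'\operatorname{dist}(x,E)^2. \tag{1.9}$$

We take for $f$ the envelope of $\operatorname{dist}(\cdot,E)$. It vanishes on $E$. It is $1$-Lipschitz because $f(\cdot+y)-|y|$ is also a separately convex minorant of this distance.

To bound $f$ from below, let $\varphi(y)$ be equal to $y$ for $y\le0$, to $y-y^2/2$ on $[0,1]$, and to $\frac12$ for $y\ge1$. Set

$$F(x)=R\,\varphi\big(Z(x)/R^2\big)+L'^2|x|^2/R^3 .$$

The function $\varphi$ is nondecreasing with $1$-Lipschitz derivative, and $Z$ is convex and $L'$-Lipschitz on each coordinate line. Hence the restriction of $F$ to such a line has a supporting affine function at every point. So $F$ is separately convex.

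Let $\rho=\max_{a\in K}|a|$. On the ball $|x|\le2\rho\sqrt n$, the second term of $F$ is at most $R/8$ by (1.7). On this ball we thus have $F\le5R/8$. Using (1.9) and the inequality $\varphi(y+y')\le y+\sqrt{y'}$ for $y,y'\ge0$, we also have there

$$F\le R/4+\sqrt{A'}\operatorname{dist}(\cdot,E).$$

The convex function $N_n(x)=R\big(|x|/(\rho\sqrt n)-1\big)$ equals $R$ on the boundary of the ball. Since $R^2\le Cn$, it is at most $C\operatorname{dist}(x,E)$. The function equal to $\max(F,N_n)$ in the ball and to $N_n$ outside is then separately convex and at most $R/4+C\operatorname{dist}(\cdot,E)$. Consequently $f\ge(F-R/4)/C$ on $K^n$, and $f\ge cR$ on $K^n\cap\{Z\ge R^2\}$.

Finally, let $\nu$ have density $1+2R^2U/(n\sigma^2)$ with respect to $\mu$. By (1.7), this density lies in $[0,2]$. Under $\nu^{\otimes n}$, $Z$ has mean $2R^2$ and variance at most $2n\sigma^2\le R^4/2$. The Chebyshev and Cauchy–Schwarz inequalities give

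$$\frac14\le\nu^{\otimes n}(Z\ge R^2)^2\le P(Z\ge R^2)\Big(1+\frac{4R^4}{n^2\sigma^2}\Big)^n,$$

and (1.8) follows. □

Note that one of the two events in (1.8) is contained in $\{|f-\int fdP|\ge cR/2\}$.

*Proof that (ii) implies (i).* As in Gozlan (2009), we compare large deviation rates. Let $u$ be as in (i), with variance $\sigma^2$, and let $\int|\nabla u|^2d\mu<\gamma\le2$. Proposition 1.2 applies to $u$ with $b=|\nabla u|^2/2$ and $L=A=1+\operatorname{diam}B$. For $R^2=Cn\gamma$ and $n$ large, the first inequality of (1.7) holds. If the second fails, then $\sigma^2\le C\gamma\le C\gamma^\theta$. Otherwise (1.4) and (1.8) give

$$\tfrac14\exp(-Cn\gamma^2/\sigma^2)\le2\exp(-cn\gamma^{2-\theta})$$

for all large $n$, and again $\sigma^2\le C\gamma^\theta$. Let $\gamma$ decrease to $\int|\nabla u|^2d\mu$. □

## 2. Sharp bounds for finitely supported laws

From now on $K$ is finite. Fix a finite grid $G=G_1\times\dots\times G_d\supset K$ whose convex hull $B$ contains $K$ in its interior. Two consecutive points on a grid line are *neighbours*. Three consecutive points $z^-,z,z^+$ form a *triple* with centre $z=\alpha z^-+(1-\alpha)z^+$. We will often use the following maximum principle: a point of largest Euclidean norm in a set is not the centre of a triple contained in that set.

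For $K\subset S\subset G$, let $\mathcal C(S)$ be the polyhedral cone of functions $u:G\to\mathbb R$ such that

$$\begin{aligned}u(z)&\le\alpha u(z^-)+(1-\alpha)u(z^+)&&\text{for every triple},\\ u(z)&\le u(z')&&\text{for every } z\in S\text{ and every neighbour }z'\text{ of }z.\end{aligned} \tag{2.1}$$

Thus $u$ is convex on grid lines, and each point of $S$ minimises $u$ on the lines through it. Call $z,z'$ *$S$-equivalent* if $u(z)=u(z')$ for all $u\in\mathcal C(S)$. Let $S^+$ be the union of the equivalence classes which meet $S$, and define

$$S_0=K,\qquad S_{\ell+1}=S_\ell^+ .$$

The *depth* $j$ of $K$ is the first $\ell$ for which all points of $K$ are $S_\ell$-equivalent, with $j=\infty$ if there is none. The sets $S_\ell$ increase and stabilise, so $j$ is found by solving finitely many linear programs.

**THEOREM 2.1.** *Let $\mu$ have finite support of depth $j$, and put $\theta=2^{-j}$ and $\beta=(1-\theta)/(2-\theta)$. Then, for every $n$,*

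$$c\,n^\beta\le v_n(\mu)\le C\,n^\beta .$$

*Moreover, (1.4) holds and is sharp: for $n\ge C$ and $0<r\le c\sqrt n$,*

$$c\exp\Big(-C\frac{r^{4-2\theta}}{n^{1-\theta}}\Big)\le\sup_{f\in\mathcal F_n}P\Big(\Big|f-\int fdP\Big|\ge r\Big)\le2\exp\Big(-c\frac{r^{4-2\theta}}{n^{1-\theta}}\Big).$$

In particular, the depth does not depend on the choice of $G$. We begin with the structure of the classes.

**LEMMA 2.2.** *Some $u\in\mathcal C(S)$ takes distinct values on distinct classes. In a class with at least two points, every point outside $S$ is the centre of a triple contained in the class. Every such class is contained in $S^+$.*

*Proof.* A convex cone is not covered by finitely many hyperplanes none of which contains it. This gives $u$. Then $e^u\in\mathcal C(S)$, and each inequality (2.1) is strict for $e^u$ unless all its points are in one class. If $z\notin S$ is not the centre of a triple in its class, it follows that $e^u+\varepsilon I_{\{z\}}\in\mathcal C(S)$ for small $\varepsilon>0$. So $z$ is alone in its class. By the maximum principle, a class with at least two points must then meet $S$. □

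The next proof explains the exponent: each passage from $S$ to $S^+$ costs one square root.

**PROPOSITION 2.3.** *Condition (i) of Theorem 1.1 holds with $\theta=2^{-j}$.*

*Proof.* We may assume $j<\infty$. Let $u$ be as in (i), and put $\gamma_\ell=\max_{S_\ell}|\nabla u|$. These numbers are bounded by $C$, and $\gamma_0^2\le C\int|\nabla u|^2d\mu$.

By separate convexity, $u$ satisfies (2.1) for $S_\ell$ up to errors $C\gamma_\ell$. The theorem of Hoffman (1952) states that the distance to the solution set of a fixed feasible finite system of linear inequalities is at most a constant times the largest violation. Hence

$$|u(z)-u(z')|\le C\gamma_\ell\quad\text{whenever }z,z'\text{ are }S_\ell\text{-equivalent}. \tag{2.2}$$

For each $z\in S_{\ell+1}\setminus S_\ell$, fix a triple centred at $z$ in its $S_\ell$-class. The function

$$N(y)=\alpha u(z^-+y)+(1-\alpha)u(z^++y)-u(z+y)$$

is nonnegative on all of $\mathbb R^d$ and has a $2$-Lipschitz gradient. Evaluating it at $y=-\nabla N(0)/2$ gives the inequality $|\nabla N(0)|^2\le4N(0)$ of Glaeser (1963). By (2.2),

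$$\big|\alpha\nabla u(z^-)+(1-\alpha)\nabla u(z^+)-\nabla u(z)\big|\le C\sqrt{\gamma_\ell}.$$

Consider the linear map sending a function $\psi$ on $S_{\ell+1}$ to its values on $S_\ell$ together with the numbers $\alpha\psi(z^-)+(1-\alpha)\psi(z^+)-\psi(z)$ for the chosen triples. This map is injective, by the maximum principle applied to the maximisers of $\pm\psi$. Taking $\psi=\partial_ku$, we get

$$\gamma_{\ell+1}\le C(\gamma_\ell+\sqrt{\gamma_\ell})\le C\sqrt{\gamma_\ell}.$$

Thus $\gamma_j\le C\gamma_0^{\theta}$, and (2.2) for $\ell=j$ gives (1.3). □

None of these square roots can be avoided. This is the content of the following statement, proved in Section 3.

**PROPOSITION 2.4.** *For every small $t>0$ there is a separately convex $Ct$-Lipschitz function $U$ on $B$ such that $\operatorname{Var}_\mu(U)\ge ct^2$ and*

$$U(x)\le U(a)+Ct^{2/\theta}+C|x-a|^2,\qquad a\in K,\ x\in B. \tag{2.3}$$

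*Here $\theta=2^{-j}$, and $t^{2/\theta}=0$ if $j=\infty$.*

*Proof of Theorem 2.1.* Theorem 1.1 and Proposition 2.3 give (1.4). Integrating in $r$ gives $v_n\le Cn^\beta$.

For the lower bounds, let $n^{\beta/2}\le R\le\sqrt n$ and take the function of Proposition 2.4 with $t=\varepsilon(R^2/n)^{\theta/2}$. In the notation of Proposition 1.2,

$$n\int b\,d\mu\le C\varepsilon^2R^2,\qquad L\sqrt n\le C\varepsilon R^2,\qquad \frac{n\sigma^2}L\ge c\varepsilon R^2\Big(\frac n{R^2}\Big)^{1-\theta/2}.$$

Once $\varepsilon$ is fixed small enough, (1.7) holds for all $n^{\beta/2}\le R\le c\sqrt n$. Moreover $R^4/(n\sigma^2)\le CR^{4-2\theta}/n^{1-\theta}$.

Taking $R=\max(n^{\beta/2},Cr)$ in (1.8) yields the lower deviation bound. Taking $R=n^{\beta/2}$ yields $v_n\ge cn^\beta$ for large $n$. A linear function handles the remaining values of $n$. □

We can now say for which blocks the functional inequalities of Ledoux (1996) survive. Write $\operatorname{Ent}_P(g)=\int g\log g\,dP-\int g\,dP\log\int g\,dP$.

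**COROLLARY 2.5.** *The conditions $j=0$ and $v_n(\mu)=o(n^{1/3})$ are equivalent. They are also equivalent to each of the inequalities*

$$\operatorname{Var}_P(f)\le C\int|\nabla f|^2dP,\qquad \operatorname{Ent}_P(e^f)\le C\int|\nabla f|^2e^fdP,$$

*required for all $n$ and all smooth separately convex $f$.*

*Proof.* The first equivalence follows from Theorem 2.1. If $j=0$, then (2.2), which uses no bound on second derivatives, gives the Poincaré inequality for $n=1$. For positive $g$ on the finite set $K$,

$$\operatorname{Ent}_\mu(g^2)\le\frac{\operatorname{Var}_\mu(g^2)}{\int g^2d\mu}\le C\operatorname{Var}_\mu(g).$$

Since $g=e^{f/2}$ is separately convex, this gives the entropy inequality for $n=1$. Both inequalities tensorise over the blocks, by subadditivity of variance and entropy (Ledoux (1996), Proposition 4.1). Conversely, the second inequality implies the first by linearisation, and the first implies $v_n\le C$ by mollification. □

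## 3. Construction of the extremal functions

We flatten an element of $\mathcal C(S_\ell)$ near the points of $S_\ell$. This damages convexity slightly, but only along edges not contained in $S_\ell$. Along those edges an element of $\mathcal C(S_{\ell-1})$ has convexity to spare, so a small multiple of it repairs the damage. That function is flattened in turn at a finer scale, and so on.

Let $Y$ be a finite set of positive numbers, all less than a quarter of the smallest spacing of $G$. Refine $G$ to the grid of points $z+y\in B$ with $z\in G$ and all $|y_k|\in Y\cup\{0\}$. A continuous function on $B$ is *$Y$-affine* if it is affine in each variable on each cell of this grid. Such a function is determined by its values at the grid points, which may be arbitrary. An inequality between two such functions need only be checked at those points. A $Y$-affine function is $Y'$-affine whenever $Y\subset Y'$. We write $Q(z,\eta)=\{x\in B;\ |x-z|_\infty\le\eta\}$.

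Fix an axis $k$ and an ordered pair $\xi,\xi'$ of consecutive elements of $G_k$. Denote the other $d-1$ variables by $x'$. Let $J_\eta W(x')$ be the right minus the left derivative of $W$ in $x_k$, taken at distance $\eta$ from $\xi$ towards $\xi'$. If $W$ is $Y$-affine, so is $J_\eta W$ as a function of $x'$.

For $w\in\prod_{i\ne k}G_i$, let $\chi_w^\eta(x')$ be the $\{\eta\}$-affine function equal to $1$ on $Q(w,\eta)$ and to $0$ on the other such cubes. These functions are nonnegative and sum to $1$. Put

$$\chi^\eta_S=\sum_{w:\ \{(\xi,w),(\xi',w)\}\not\subset S}\chi^\eta_w .$$

**LEMMA 3.1.** *Let $u\in\mathcal C(S)$ be as in Lemma 2.2. For all small $0<\eta<\eta'$ there is an $\{\eta,\eta'\}$-affine $C$-Lipschitz function $W$ with the following properties. It equals $e^{u(a)}$ on $Q(a,\eta)$ for every $a\in S$. Its derivative $\partial_kW$ has no jump at $x_k\in G_k$. For all $k,\xi,\xi'$,*

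$$J_\eta W\ge-C\eta\,\chi_S^\eta,\qquad J_{\eta'}W\ge c\,\chi^{\eta'}_{S^+}. \tag{3.1}$$

*The constants do not depend on $\eta,\eta'$.*

*Proof.* By (2.1), we may choose vectors $p(z)\in\mathbb R^d$, vanishing for $z\in S$, such that

$$u(z')\ge u(z)+\langle p(z),z'-z\rangle\quad\text{for all neighbours } z,z'. \tag{3.2}$$

Let $V$ be the $\{\eta\}$-affine function and $W$ the $\{\eta,\eta'\}$-affine function such that, for every $z\in G$,

$$V(x)=u(z)+\langle p(z),x-z\rangle\ \text{ on }Q(z,\eta),\qquad W=e^{u(z)}\big(1+V-u(z)\big)\ \text{ on }Q(z,\eta').$$

Their slopes along the edges of the refined grids are bounded, so both are $C$-Lipschitz. Only (3.1) remains to be checked. By symmetry assume $h=\xi'-\xi>0$, and write $z=(\xi,w)$, $z'=(\xi',w)$.

For $x'\in Q(w,\eta)$, (3.2) gives

$$J_\eta V(x')=\frac{u(z')-u(z)}h-p_k(z)+O(\eta)\ge-C\eta. \tag{3.3}$$

If $z,z'\in S$, this jump is exactly $0$, since $u(z)=u(z')$ and $p(z)=p(z')=0$. By interpolation, $J_\eta V\ge-C\eta\chi_S^\eta$ everywhere. On $Q(w,\eta')$ we have $J_\eta W=e^{u(z)}J_\eta V$. The first inequality of (3.1) thus holds on these cubes. It holds everywhere because both sides are $\{\eta,\eta'\}$-affine.

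Now let $x'\in Q(w,\eta')$. On $[\xi+\eta,\xi'-\eta]$, the function $V(\cdot,x')$ is affine with slope $(u(z')-u(z))/h+O(\eta')$. If $u(z)=u(z')$, then $W$ is obtained from $V$ by the same affine map at both ends of this interval, and $J_{\eta'}W(x')=0$. If $u(z)\ne u(z')$, then

$$J_{\eta'}W(x')=\frac{e^{u(z')}-e^{u(z)}-e^{u(z)}\big(u(z')-u(z)\big)}h+O(\eta')\ge c.$$

By Lemma 2.2, we are in the second case whenever $\{z,z'\}\not\subset S^+$. Interpolation completes the proof. □

*Proof of Proposition 2.4.* If $j=0$, take $t$ times a linear function which is not constant on $K$.

Let $1\le j<\infty$. Put $t_\ell=t^{2^{j-1-\ell}}$ for $0\le\ell\le j$, so that $t_{j-1}=t$ and $t_{\ell-1}=t_\ell^2$. For $0\le \ell<j$, let $u_\ell$ and $W_\ell$ be given by Lemmas 2.2 and 3.1 for $S=S_\ell$, $\eta=t_\ell$, $\eta'=t_{\ell+1}$. With $M$ a large constant, set

$$U(x)=\sum_{\ell=0}^{j-1}M^{-\ell}t_\ell W_\ell(x)+Mt_0^2\sum_{k=1}^d\sum_{\xi\in G_k}\big(|x_k-\xi|-t_0\big)_+ .$$

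On each coordinate line $U$ is piecewise affine, with breaks only at distances $t_0,\dots,t_j$ from the grid values. By (3.1), $J_{t_0}U\ge(M-C)t_0^2$ and $J_{t_j}U\ge0$. For $0<\ell<j$, only $W_{\ell-1}$ and $W_\ell$ contribute to $J_{t_\ell}U$. Since $S_{\ell-1}^+=S_\ell$,

$$J_{t_\ell}U\ge M^{-\ell}t_\ell^2\,(cM-C)\,\chi^{t_\ell}_{S_\ell}.$$

So $U$ is separately convex once $M$ is fixed large enough. It is clearly $Ct$-Lipschitz.

On $K$ we have $U=M^{1-j}te^{u_{j-1}}+O(t^2)$. By the definition of $j$, the function $u_{j-1}$ is not constant on $K$. Hence $\operatorname{Var}_\mu(U)\ge ct^2$.

For $a\in K$, the function $W_\ell$ is constant on $Q(a,t_\ell)$, so $t_\ell|W_\ell(x)-W_\ell(a)|\le C|x-a|^2$. The last term of $U$ changes by at most

$$Ct_0^2|x-a|\le Ct_0^4+C|x-a|^2.$$

Since $t_0^4=t^{2/\theta}$, this proves (2.3).

Finally let $j=\infty$. Take $S=S_\ell$ with $S^+=S$, and $u$ as in Lemma 2.2. Then $u$ is not constant on $K$. Replacing $u,p$ by $e^u,e^up$ makes (3.2) strict for inequivalent neighbours, while equivalent neighbours both lie in $S$. By (3.3) and the sentence following it, $V$ itself is then separately convex for a small fixed $\eta$. It is constant near each point of $K$, so $U=tV$ has the required properties. □

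## 4. Separately convex hulls and the values of the depth

Say that $X\subset G$ is *spanned* by $K$ if every point of $X\setminus K$ is the centre of a triple contained in $X$. Unions of spanned sets are spanned, so there is a largest one, $H$. By maximality, $H$ contains all grid points lying between two of its points on a grid line. By Lemma 2.2 and induction, it contains every $S_\ell$. We need two further properties.

First, a function which is convex on grid lines has the same maximum on $H$ as on $K$. This is the maximum principle applied to its maximisers in $H$.

Second, let $K\subset S\subset H$. A function on $H$ satisfying those inequalities (2.1) which involve only points of $H$ extends to an element of $\mathcal C(S)$. To see this, delete from $G$, one at a time, points outside $K$ which are not centres of triples in the remaining set. The process stops at $H$. Now restore the points in reverse order. Each new point occurs only on the right-hand side of the new inequalities, so any large enough value may be assigned to it.

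Thus $H$ is the separately convex hull of $K$ on the grid. The deletion procedure is the algorithm of Matoušek and Plecháč (1998). Connectedness below refers to the neighbour relation.

**THEOREM 4.1.** *The depth is finite if and only if $H$ is connected. For $d=2$, its possible values are exactly $0,1,\infty$. For every $d\ge3$, all the values $0,1,2,\dots,\infty$ occur.*

*Proof.* Every component of $H$ meets $K$, by the maximum principle. The indicator of a component extends to an element of $\mathcal C(H)$, and $\mathcal C(H)\subset\mathcal C(S_\ell)$ for every $\ell$. So $j=\infty$ if $H$ is disconnected.

Suppose that $H$ is connected. Take $S=S_\ell$ with $S^+=S$, take $u$ as in Lemma 2.2, and let $m=\max_Ku=\max_Hu$. A point of $H$ where $u=m$ is equivalent to a point of $K$, so it lies in $S$. By (2.1), $u=m$ at its neighbours in $H$. Hence $u$ is constant on $H$, and $j\le\ell$.

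Next let $d=2$, with $H$ connected. We show that $j\le1$. Call $X\subset H$ *stable* if it contains all neighbours in $H$ of points of $X\cap K$, and all triples of $H$ centred in $X$. Let $X$ be a minimal nonempty stable set. The maximisers on $X$ of any $u\in\mathcal C(K)$ form a stable set, so $u$ is constant on $X$. Also $X$ is spanned, so it meets $K$. Therefore $X\subset S_1$.

Let $X'$ be the set of points of $H$ sharing a grid line with a point of $X$. We claim that a neighbour $y'\in H$ of a point $y\in X'$ lies in $X'$. Say that $y$ shares a vertical line with $X$. The claim is clear unless $y\notin X$ and $y'$ is a horizontal neighbour of $y$. In that case, let $x$ be a point of $X$ nearest to $y$ on this vertical line. The next grid point from $x$ towards $y$ is in $H\setminus X$. By stability, $x$ is not in $K$ and is not the centre of a vertical triple of $H$. So $x$ is the centre of a horizontal triple of $H$, and this triple lies in $X$. One of its ends shares a vertical line with $y'$, which proves the claim.

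By connectedness, $X'=H$. Thus each $a\in K$ shares a line with some $x\in X$. Any $u\in\mathcal C(S_1)$ is minimal on that line at both $a$ and $x$. Since $u$ is constant on $X$, it is constant on $K$, and $j\le1$.

We now construct a set of any finite depth $m$. Let $e_i$, $i\ge0$, run cyclically through the basis of $\mathbb R^3$, and put

$$p_0=0,\qquad p_{i+1}=p_i+e_i,\qquad q_i=p_i+2e_i,$$

$$K_m=\{p_0,q_0,\dots,q_m\},\qquad T_m=K_m\cup\{p_1,\dots,p_{m+1}\}.$$

Let $G$ consist of the integer points of a large box. We claim that the hull $H$ of $K_m$ is $T_m$, that its only triples are $(p_i,p_{i+1},q_i)$, and that its only pairs of neighbours are those inside these triples.

The set $T_m$ is spanned, and the claim is clear for $m=0$. For $m\ge1$, use coordinates $(x,y,z)$ with origin $p_m$ and axes $e_{m+1},e_{m+2},e_m$. Then

$$q_m=(0,0,2),\quad q_{m-1}=(0,1,0),\quad q_{m-2}=(1,-1,0),\quad p_{m-1}=(0,-1,0),\quad p_{m-2}=(-1,-1,0),$$

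whenever these points exist. Lowering an index by $3$ subtracts $(1,1,1)$. The nonnegative separately convex functions

$$z_+|x-y|,\qquad (x+1)_+(y+1)_+(-z)_+,\qquad (z-2)_+$$

therefore vanish on $K_m$, hence on $H$. It follows that the only neighbours in $H$ of $p_{m+1}=(0,0,1)$ and of $q_m$ lie in the triple $(p_m,p_{m+1},q_m)$, and that $(0,0,-1)\notin H$. No other triple of $H$ contains $p_{m+1}$ or $q_m$. Removing these two points leaves a set spanned by $K_{m-1}$, and the claim follows by induction.

Assume that $S_\ell=K_m\cup\{p_0,\dots,p_\ell\}$ for some $\ell\le m$, as is the case for $\ell=0$. For $i\le\ell$, both ends of the $i$-th triple are in $S_\ell$. So every $u\in\mathcal C(S_\ell)$ is constant on $T_\ell$. On the other hand, the function

$$u=0\ \text{ on }T_\ell,\qquad u(p_{i+1})=\ell-i,\quad u(q_i)=\ell-i-\tfrac12\quad(\ell<i\le m)$$

satisfies (2.1) on $H$, so it extends to an element of $\mathcal C(S_\ell)$. Hence the classes in $H$ are $T_\ell$ and single points, and $S_{\ell+1}=K_m\cup\{p_0,\dots,p_{\ell+1}\}$. The depth of $K_m$ is therefore $m$.

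Placing $K$ in a coordinate subspace of a larger space changes neither $H$ nor the depth. The sets $K_0$ and $K_1$ are planar. Finally, the set $\{(0,0),(2,0),(3,2)\}$ has infinite depth. Indeed, the four integer neighbours of $(3,2)$ lie outside its convex hull, so $(3,2)$ is isolated in $H$. □

This also proves (1.2). The case $\tau=1$ is $K_1$, and the case $\tau=3$ has just been treated. The case $\tau=0$ has depth $0$, because two points of $K$ on a grid line are always equivalent.

Depth $0$ does not require any two points of $K$ to share a coordinate. Consider the square of Tartar (1993),

$$a_1=(2,1),\quad a_2=(-1,2),\quad a_3=(-2,-1),\quad a_4=(1,-2).$$

Let $z_1,\dots,z_4$ be $(1,1),(-1,1),(-1,-1),(1,-1)$, with indices modulo $4$. The point $z_i$ lies between $a_i$ and $z_{i+1}$ on a grid line. Every $u\in\mathcal C(K)$ thus satisfies $u(a_i)\le u(z_i)\le u(z_{i+1})$. So the $u(z_i)$ are all equal, and convexity forces $u(a_i)=u(z_i)$. Both inequalities of Corollary 2.5 hold for this law, although each coordinate of a block determines the other.

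To conclude, we show that the discrete set of exponents is special to finite supports. Let $\mu$ be the law of $(X,X)$, where $X$ has density proportional to $|x|^\alpha$ on $[-1,1]$, with $\alpha>1$. Let $u$ be as in Theorem 1.1(i) and put $\gamma=\int|\nabla u|^2d\mu$. Using the Cauchy–Schwarz inequality on $|x|\ge w$ and the Lipschitz bound on $\nabla u$ on $|x|<w$, we get

$$\int_{-1}^1|\nabla u(x,x)|\,dx\le C\sqrt\gamma\,w^{(1-\alpha)/2}+Cw^2,\qquad 0<w\le\tfrac12.$$

Optimising in $w$ gives (1.3) with $\theta=4/(3+\alpha)$. Conversely, let $\psi$ be a smooth step function. For $C$ large, the functions $w^2\psi((x+y)/w)+C(x-y)^2$ are separately convex with bounded Hessians. They have variance of order $w^4$ and $\gamma\le Cw^{3+\alpha}$, so this $\theta$ is the best possible. By Theorem 1.1, every $\theta\in(0,1)$ is the optimal exponent in (1.4) for some compactly supported law in the plane.
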